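# How the second order regularity of a continuous time process depends on the power

Claude

*Autonomous unpublished manuscript*

Running head: Second order regularity and the power

**Abstract:** The bias of increment-based estimators of a local Hölder exponent $\gamma$ is governed by a second order index $\beta$, the exponent at which the $k$-th moment of the normalized increments approaches its limit. We determine how $\beta$ can depend on $k$, for stationary processes whose normalized increments have a bounded exponential moment and moments with positive limits. For $0<\gamma<1$, the possible functions $\beta(\cdot)$ are, up to a set of zero capacity, exactly the nonnegative supersolutions of the square root of the Dirichlet Laplacian on the half-line. Each is attained by a strongly mixing, conditionally Gaussian process. Finitely many positive values of $\beta$ can thus be prescribed freely, whereas a lower bound on an interval implies an optimal lower bound everywhere. For $\gamma=1$, the Euclidean norm and $k>1$, the possible functions are exactly the restrictions of concave maps from $]0,\infty[$ to $[0,2]$.

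**MSC 2020:** 60G10, 60G17, 62M09, 31A05

**Keywords:** Hölder exponent, second order regularity, power variation, superharmonic function.

## 1 Introduction

The roughness of a sample path is commonly estimated by comparing the $k$-th powers of its increments at two lags. For Gaussian processes, the case $k=2$ is studied by Constantine and Hall (1994), Istas and Lang (1997) and Kent and Wood (1997). Other powers are considered by Coeurjolly (2001), by Gneiting et al. (2012) and, for conditionally Gaussian models, by Bennedsen (2020). Blanke (2004) treats general multivariate mixing processes observed in continuous time. Her rates rest on an expansion
$$E\|X_{t+\delta}-X_t\|^k=\delta^{k\gamma}\big(m_k+b_k\delta^{\beta}+o(\delta^\beta)\big),\qquad b_k\neq0, \tag{1.1}$$
and she estimates $\beta$ from the difference of two estimators of $\gamma$, possibly built with different powers. The same $\beta$ is assumed for both powers.

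This is correct for real stationary centered Gaussian processes, whose increments depend on $\delta$ only through a scale factor. We ask what remains true in general: *which functions $k\mapsto\beta(k)$ can occur?*

At first order, the exponent of $E\|X_{t+\delta}-X_t\|^k$ is concave in $k$ by Hölder's inequality, and the prescription of such exponents is well studied (Jaffard, 2000; Barral and Seuret, 2023). Second order exponents are called gaps in turbulence, where Chakraborty et al. (2010) suggest that they may be independent of $k$. We know of no earlier description of their possible dependence on $k$.

Throughout, $X$ is a strictly stationary $\mathbb R^d$-valued process with continuous paths, $\|\cdot\|$ is a norm, $0<\gamma\le1$, and $Z_\delta=\delta^{-\gamma}\|X_\delta-X_0\|$. We use Blanke's first order assumptions, for all powers at once:

**(H$_\gamma$)** For some $a,\delta_0>0$, $\sup_{\delta\le\delta_0}Ee^{aZ_\delta}<\infty$. For every $k>0$, $EZ_\delta^k\to m_k\in\,]0,\infty[$ as $\delta\to0$.

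The *profile* of $X$ is the function
$$\beta(k)=\liminf_{\delta\to0}\frac{\ln|R_\delta(k)|}{\ln\delta}\in[0,\infty],\qquad R_\delta(k)=EZ_\delta^k-m_k. \tag{1.2}$$
It equals the exponent in (1.1) whenever that expansion holds.

For $\gamma<1$, we show that the concavity condition $-\Delta u\ge0$ of the first order theory is replaced by $(-\Delta)^{1/2}u\ge0$, and that there is no other constraint. Necessity comes from classical potential theory. The main work is the converse, which requires mixing processes whose increment laws are controlled exactly at all small lags. For $\gamma=1$, concavity returns.

Section 2 introduces the relevant class of functions and the construction of processes. Section 3 describes the profiles. Consequences for estimation are discussed in Section 4, and Section 5 contains the proofs.

## 2 Preliminary results

Let $\mathbb H=\{\operatorname{Re}z>0\}$, with Green function $G(z,w)=\ln|(z+\bar w)/(z-w)|$. We call $u:\,]0,\infty[\,\to[0,\infty]$ *half-concave* if
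$$u(k)=ck+\frac{c'}k+\int_0^\infty\ln\left|\frac{k+s}{k-s}\right|\mu(ds), \tag{2.1}$$
where $c,c'\ge0$ and $\mu$ is a positive Radon measure on $]0,\infty[$. The case $u\equiv\infty$ is allowed. The name reflects the fact that $G(k,s)/\pi$ is the Green function of the square root of the Dirichlet Laplacian on the half-line.

**Lemma 2.1** *A function $u\not\equiv\infty$ is half-concave if and only if it is the restriction to $]0,\infty[$ of a nonnegative superharmonic function on $\mathbb H$. In that case, for every $k>0$, the mean of $u$ over $[k-h,k+h]$ tends to $u(k)$ as $h\to0$.*

Nonnegative concave functions are half-concave, as one sees by extending them as functions of $\operatorname{Re}z$. So is the decreasing convex function $1/k$.

Our results also take account of how rare small increments are. For $q\in[0,\infty]$, consider:

**(V$_q$)** For $\delta\le\delta_0$, $Z_\delta$ has the law of $V_\delta N$, where $V_\delta$ and $N$ are independent and nonnegative, the law of $N$ does not depend on $\delta$, and $\sup_{\delta\le\delta_0}EV_\delta^{-p}<\infty$ for all $0<p<q$.

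**Remarks:**

- Condition (V$_0$) always holds, with $N=1$.
- Condition (V$_d$) holds, with $N=1$, if the vectors $\delta^{-\gamma}(X_\delta-X_0)$ have uniformly bounded densities. Bounds of this type are usual in continuous time density estimation (Blanke, 2004, Section 4.2).
- Condition (V$_\infty$) holds for a real, conditionally centered Gaussian process if the conditional variances of the normalized increments have bounded negative moments of every order.

The next lemma prescribes the variance of Gaussian increments as a function of both location and lag.

**Lemma 2.2** *Let $0<\gamma<1$ and let $(B_n)_{n\ge0}$ be positive numbers. There exist $\varepsilon,\delta_0\in\,]0,1[$ with the following property. Let $L$ and $\Psi$ be smooth functions on $\mathbb R$ and $\mathbb R\times]0,\infty[$ such that*
$$|L^{(i)}|\le B_i\quad(i\ge1),\qquad|\partial_x^i(h\partial_h)^j\Psi(x,h)|\le B_{i+j}\quad(i,j\ge0).$$
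*Then there is a centered Gaussian process $Y$ such that, with $x=(s+t)/2$ and $h=t-s$,*
$$E(Y_t-Y_s)^2=|h|^{2\gamma}e^{2L(x)+2\varepsilon\Psi(x,|h|)},\qquad0<|h|\le\delta_0. \tag{2.2}$$
*Its covariance at $(s,t)$ vanishes for $|h|\ge1$, and is a fixed function of $|h|$, $L(s)$, $L(t)$, $L(x)$ and $\Psi(x,|h|)$.*

Choosing $L$ and $\Psi$ at random lets us prescribe the remainder $R_\delta$. Call a family $(r_\tau)_{\tau\in\mathbb R}$ *admissible* if
$$r_\tau(z)=\int_0^\infty e^{-zy}f_\tau(y)\,dy,\qquad|f_\tau(y)|\le e^{-\sqrt y},$$
with $f$ real and jointly measurable, and if $r_\tau(k)\to0$ as $\tau\to\infty$ for every $k>0$.

**Theorem 2.1** *Fix $0<\gamma<1$, $0\le q<\infty$, the dimension and the norm. For every admissible family, there is a conditionally Gaussian process satisfying (H$_\gamma$) and (V$_q$) such that*
$$R_\delta(k)=\int_{-1/2}^{1/2}g_k(v)\,r_{\ln(1/\delta)-v}(k+q)\,dv,\qquad k>0,\ \delta\le\delta_0, \tag{2.3}$$
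*where $g_k$ is continuous, nonnegative and not identically zero. For some $c>0$, its strong mixing coefficient satisfies*
$$\alpha_X(t)=O(e^{-ct})\ \text{ if }q>0,\qquad\alpha_X(t)=O(e^{-c\sqrt t})\ \text{ if }q=0. \tag{2.4}$$
*If $q\ge d$, its normalized increments of lag $\delta\le\delta_0$ have uniformly bounded densities.*

In the multivariate setting, even a Gaussian process can have a nonconstant profile.

**Example 2.1:** Take two independent stationary centered Gaussian components, with increment variances $\delta^{2\gamma_1}$ and $\delta^{2\gamma_2}$ for small $\delta$, where $\gamma_1<\gamma_2<1$. They exist by Lemma 2.2 with $L=\Psi=0$. Use the supremum norm. With $N_1,N_2$ independent standard normal variables,
$$R_\delta(k)=E\big(\delta^{k(\gamma_2-\gamma_1)}|N_2|^k-|N_1|^k\big)_+ .$$
Hence (1.1) holds with $\gamma=\gamma_1$ and $\beta(k)=(k+1)(\gamma_2-\gamma_1)$.

## 3 Dependence of $\beta$ on $k$

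### 3.1 Necessary conditions

A polar set is a set of zero logarithmic capacity. Such a set has Hausdorff dimension zero. The following result needs no mixing assumption.

**Theorem 3.1** *Assume (H$_\gamma$) and (V$_q$).*

*(a) If $q<\infty$, there is a half-concave $u$ such that $\beta(k)\ge u(k+q)$ for all $k>0$, with equality outside a polar set. If $\beta$ is continuous, equality holds everywhere.*

*(b) If $q=\infty$, there is $\beta_0\in[0,\infty]$ such that $\beta(k)\ge\beta_0$ for all $k>0$, with equality outside a polar set.*

Part (b) justifies the use of a single $\beta$, apart from exceptional powers, well beyond the Gaussian case.

### 3.2 Irregular sample paths

**Theorem 3.2** *Fix $0<\gamma<1$, $0\le q<\infty$, the dimension and the norm.*

*(a) For every half-concave $u$, there is a conditionally Gaussian process satisfying (H$_\gamma$), (V$_q$) and (2.4) such that*
$$\lim_{\delta\to0}\frac{\ln|R_\delta(k)|}{\ln\delta}=u(k+q)\qquad\text{for every }k>0.$$

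*(b) There is a class $\mathcal C$ of half-concave functions for which the process can be chosen to satisfy the exact expansion (1.1) for every $k>0$, with $\beta=u(k+q)$ and $b_k>0$. Every finite continuous half-concave function is a locally uniform limit of elements of $\mathcal C$.*

Theorems 3.1 and 3.2 with $q=0$ answer our question. For $\gamma<1$, the profiles are the half-concave functions, up to polar sets. In particular, **a continuous function is a profile if and only if it is half-concave.** Among processes whose normalized increments have uniformly bounded densities, the profiles are, in the same sense, the functions $u(k+d)$.

Let $I$ be a proper closed subinterval of $]0,\infty[$ of positive length. Denote by $\omega_I$ its harmonic measure in $\mathbb H\setminus I$, extended by $1$ on $I$.

**Corollary 3.1** *Let $0<\gamma<1$.*

*(i) Given distinct $k_1,\dots,k_n>0$ and any $\beta_1,\dots,\beta_n\in\,]0,\infty[$, some geometrically strongly mixing process satisfies (H$_\gamma$), satisfies (1.1) for every $k$, and has $\beta(k_i)=\beta_i$ for all $i$.*

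*(ii) Under (H$_\gamma$), either $\beta=0$ outside a polar set, or there is $c>0$ such that $\beta(k)\ge c\min(k,1/k)$ for all $k>0$.*

*(iii) Under (H$_\gamma$), if $\beta\ge b$ on $I$, where $0<b<\infty$, then $\beta\ge b\,\omega_I$ on $]0,\infty[$. Some process satisfying (H$_\gamma$) attains equality for all $k$.*

**Remarks:**

- For $I=[p,\infty[$ and $k\le p$, one has $\omega_I(k)=\frac2\pi\arcsin(k/p)$. Thus, if $\beta(k)\ge b$ for all $k\ge2$, then $\beta(1)\ge b/3$, and the constant $1/3$ is optimal.
- Take in (2.1) a measure with a sufficiently small atom at each positive rational. The resulting process has $\beta(k)=\infty$ for every rational $k$, while $\beta(k)<\infty$ almost everywhere.
- The exceptional set in Theorem 3.1(a) cannot be omitted. A profile can equal $1$ everywhere except at one point, where it is infinite (see the end of Section 5.5).

### 3.3 Differentiable processes

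**Theorem 3.3** *Let $\gamma=1$ and let the norm be Euclidean.*

*(a) Under (H$_1$), there is a concave function $u:\,]0,\infty[\,\to[0,2]$ such that $\beta(k)=u(k)$ for every $k>1$. For such $k$, $R_\delta(k)<0$ when $\delta$ is small.*

*(b) Every such $u$ arises from a finite range dependent process satisfying (H$_1$), for which the lower limit in (1.2) is a limit when $k>1$.*

A nonnegative concave function on a half-line is nondecreasing. So raising a power $k>1$ never lowers $\beta$ for a differentiable process, whereas it may do so for any $\gamma<1$.

## 4 Discussion

### 4.1 Consequences for the estimators

Let $M_T(\delta,k)=(T-\delta)^{-1}\int_0^{T-\delta}\|X_{t+\delta}-X_t\|^kdt$. For integers $\ell_2>\ell_1\ge1$ and powers $k,p\ge1$, the estimators in question are
$$\hat\gamma_k=\frac{\ln M_{T_n}(\ell_2\delta_n,k)-\ln M_{T_n}(\ell_1\delta_n,k)}{k\ln(\ell_2/\ell_1)},\qquad\hat\beta=\frac{\ln|\hat\gamma_k-\hat\gamma_p|}{\ln\delta_n}.$$
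Assume (H$_\gamma$), $\alpha_X(t)=O(t^{-b})$ for some $b>3$, $\inf_n(T_{n+1}-T_n)>0$ and $\delta_n\to0$. Theorem 2.2(b) of Blanke (2004) then gives
$$\delta_n^{-k\gamma}M_{T_n}(\delta_n,k)-EZ_{\delta_n}^k=O\big(\sqrt{\ln T_n/T_n}\big)\quad\text{a.s.}$$
With her choice $\delta_n=1/\ln T_n$, this error is smaller than every power of $\delta_n$. If (1.1) holds for the powers used, with positive exponents, it follows that
$$\hat\gamma_k-\gamma\sim\frac{b_k\big(\ell_2^{\beta(k)}-\ell_1^{\beta(k)}\big)}{km_k\ln(\ell_2/\ell_1)}\,\delta_n^{\beta(k)}\quad\text{a.s.}$$
If $\beta(k)\ne\beta(p)$, then $\hat\beta\to\min(\beta(k),\beta(p))$ almost surely.

By Corollary 3.1(i), finitely many estimators $\hat\gamma_k$ can therefore have arbitrary prescribed polynomial rates in $\delta_n$. Without a structural condition such as (V$_\infty$), the value of $\beta$ at one power gives no guarantee at another.

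### 4.2 Scope of the results

The characterization concerns the exponent (1.2). The exact expansion (1.1) is obtained for a dense class of profiles, and we do not claim it for all. When $q=0$, our processes mix faster than every polynomial, which suffices for the theorem just quoted, but we do not prove geometric mixing. For $\gamma=1$, we do not characterize the profile for $k\le1$ or for non-Euclidean norms.

## 5 Proofs

Fix an even smooth function $\theta$ supported in $]-1,1[$, with $0\le\theta\le1$ and $\theta=1$ on $[-1/2,1/2]$. Write $\langle\lambda\rangle=(1+\lambda^2)^{1/2}$. Constants $c,C$ may change from line to line.

### 5.1 Proof of Lemma 2.1

If $u\not\equiv\infty$ is given by (2.1), then $c\operatorname{Re}z+c'\operatorname{Re}(1/z)+\int G(z,s)\mu(ds)$ is a superharmonic extension.

Conversely, the Riesz and Herglotz representations (Armitage and Gardiner, 2001) show that a nonnegative superharmonic function on $\mathbb H$ restricts to
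$$u(k)=ck+\int_{\mathbb R}\frac k{k^2+y^2}\,\mu_1(dy)+\int_{\mathbb H}G(k,w)\,\mu_2(dw),$$
with positive measures $\mu_1,\mu_2$. The function $G(k,\cdot)$ is harmonic in each of the two quadrants of $\mathbb H$. It vanishes on the imaginary axis and at infinity, and it has only a logarithmic singularity at $k$. It is therefore the Poisson integral of its boundary values. Using the map $w\mapsto w^2$, we get
$$G(k,w)=\frac1\pi\int_0^\infty G(k,s)\frac{2s|\operatorname{Im}w^2|}{|s^2-w^2|^2}\,ds,\qquad w\notin\mathbb R.$$
Put $w=x+iy$, divide by $2x$ and let $x\to0$. This gives
$$\frac k{k^2+y^2}=\frac1\pi\int_0^\infty G(k,s)\frac{2s|y|}{(s^2+y^2)^2}\,ds,\qquad y\ne0.$$
Tonelli's theorem yields (2.1), with $c'=\mu_1(\{0\})$. The measure $\mu$ is Radon because $u$ is finite somewhere.

Finally, for $h\le k/2$, the mean of $G(\cdot,s)$ over $[k-h,k+h]$ is at most $CG(k,s)$. Indeed, for $s\in[k/4,4k]$ it exceeds $G(k,s)$ by at most a constant, and $G(k,s)\ge c$. For other $s$, both quantities are of order $\min(s/k,k/s)$. The last assertion follows by dominated convergence if $u(k)<\infty$, and by Fatou's lemma otherwise. ∎

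### 5.2 Proof of Lemma 2.2

We start from a compactly supported covariance with a power singularity, as in the embedding method of Stein (2002). We then perturb it by a Gårding-type argument.

#### 5.2.1 The covariance

Set $\sigma=\gamma+1/2$. Away from the origin, the Fourier transform of $-\frac12|h|^{2\gamma}$ is $\Gamma(1+2\gamma)\sin(\pi\gamma)|\lambda|^{-2\sigma}$. The function $|h|^{2\gamma}(1-\theta(h))$ has an integrable third derivative, and $2\sigma<3$. Hence the transform of $-\frac12|h|^{2\gamma}\theta(h)$ is at least $c\langle\lambda\rangle^{-2\sigma}$ outside some interval $[-\lambda_0,\lambda_0]$.

Choose an even smooth $\varphi\ge0$, supported in so small a neighbourhood of $0$ within $]-1/2,1/2[$ that $\hat\varphi>0$ on $[-\lambda_0,\lambda_0]$. If $S$ is a large multiple of $\varphi*\varphi$, then
$$C_0(h)=S(h)-\tfrac12|h|^{2\gamma}\theta(h)\quad\text{satisfies}\quad\hat C_0(\lambda)\ge c\langle\lambda\rangle^{-2\sigma}\ \text{ on }\mathbb R. \tag{5.1}$$
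With $A=S(0)$ and $\delta_0\le1/4$, define
$$D_1=A\cosh(L(t)-L(s))-S(h),\qquad D_2=2L(x)-L(s)-L(t),$$
$$K=\theta\Big(\frac h{2\delta_0}\Big)\Big[D_1-\tfrac12|h|^{2\gamma}\big(e^{D_2+2\varepsilon\Psi(x,|h|)}-1\big)\Big],$$
and $K=0$ for $h=0$. Our candidate covariance is $e^{L(s)+L(t)}(C_0+K)$. For $|h|\le\delta_0$, it equals
$$\tfrac A2\big(e^{2L(s)}+e^{2L(t)}\big)-\tfrac12|h|^{2\gamma}e^{2L(x)+2\varepsilon\Psi(x,|h|)}.$$
This gives (2.2), and the other stated properties are immediate. It remains to show that the continuous kernel $C_0+K$ is positive semidefinite.

#### 5.2.2 Positivity

The functions $D_1,D_2$ are smooth in $(x,h)$, even in $h$ and zero at $h=0$. Their derivatives on $|h|\le1$ are bounded in terms of $(B_n)$. Hence $|\partial_x^i(h\partial_h)^jD_l|\le Ch^2$. For $i,j\le4$ and $h\ne0$, it follows that
$$|\partial_x^i\partial_h^jK|\le C\varepsilon'|h|^{2\gamma-j},\qquad\varepsilon'=\varepsilon+\delta_0^{2-2\gamma}.$$
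Since $\gamma<1$, we can make $\varepsilon'$ arbitrarily small.

Write $K=\int K_a\,da$, with $K_a=K\,\theta(x-a)/\int\theta$. The Fourier transform of $K_a$ in $(x,h)$ satisfies
$$|\hat K_a(\zeta,\lambda)|\le C\varepsilon'\langle\zeta\rangle^{-4}\langle\lambda\rangle^{-2\sigma}. \tag{5.2}$$
To see this, integrate by parts four times in $x$ when $|\zeta|\ge1$. When $|\lambda|\ge1$, split the integral in $h$ with the cutoff $\theta(\lambda h)$. The inner part contributes a factor $O(|\lambda|^{-1-2\gamma})$. After three integrations by parts, the outer part contributes $O\big(|\lambda|^{-3}\int_{1/(2|\lambda|)}^\infty h^{2\gamma-3}dh\big)$, which has the same order.

For a real test function $\phi$, put $|\phi|_*^2=\int|\hat\phi|^2\langle\lambda\rangle^{-2\sigma}d\lambda$. Let $\phi_a=\phi\,\psi(\cdot-a)$, where $\psi=\theta(\cdot/4)$. On the support of $K_a$, we may replace $\phi(s)\phi(t)$ by $\phi_a(s)\phi_a(t)$. Peetre's inequality gives
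$$\langle\lambda\rangle^{-2\sigma}\le C\langle\zeta\rangle^{2\sigma}\langle\lambda-\zeta/2\rangle^{-\sigma}\langle\lambda+\zeta/2\rangle^{-\sigma}.$$
As $\langle\zeta\rangle^{2\sigma-4}$ is integrable, Fourier inversion, (5.2) and the Cauchy–Schwarz inequality yield
$$\Big|\iint K_a\,\phi(s)\phi(t)\,ds\,dt\Big|\le C\iint|\hat K_a|\,|\hat\phi_a(\lambda-\zeta/2)|\,|\hat\phi_a(\lambda+\zeta/2)|\,d\lambda\,d\zeta\le C\varepsilon'|\phi_a|_*^2.$$
By Plancherel's formula in $a$ and Peetre's inequality again,
$$\int|\phi_a|_*^2\,da=\frac1{2\pi}\iint|\hat\psi(\lambda-\lambda')|^2|\hat\phi(\lambda')|^2\langle\lambda\rangle^{-2\sigma}d\lambda\,d\lambda'\le C|\phi|_*^2.$$
With (5.1), the quadratic form of $C_0+K$ is at least $(c-C\varepsilon')|\phi|_*^2$. This is nonnegative for small $\varepsilon$ and $\delta_0$. ∎

### 5.3 Proof of Theorem 2.1

#### 5.3.1 Construction

Let $\Pi$ be a Poisson process on $\mathbb R\times]0,\infty[$ with intensity $ds\,\nu(y)dy$, where $\nu(y)=e^{-qy-\sqrt y}$. Attach to the point $(s,y)$ the interval $[s-2-y,s+2+y]$. Following the hard-core rule of Matérn (1986), keep a point if its interval meets no interval of another point $(s',y')$ with $y'\ge y$. The kept intervals are disjoint, and the retention probability is
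$$\kappa(y)=\exp\Big(-\int_y^\infty2(4+y+y')\nu(y')\,dy'\Big)\ge\kappa_0:=\exp\Big(-\int_0^\infty(8+4y')\nu(y')\,dy'\Big)>0.$$

Set $w_\tau(y)=\kappa_0f_\tau(y)e^{\sqrt y}/(2\kappa(y))$, so that $|w_\tau|\le1/2$. Mark the points independently as follows. The point $(s,y)$ receives a uniform variable $U$ on $[0,1]$, and conditionally independent Bernoulli variables $(\xi_n)_{n\in\mathbb Z}$ with
$$P(\xi_n=1\mid y,U)=\tfrac12+w_{n+U}(y).$$
From now on, $\Pi$ includes these marks. Summing over the kept points, define
$$L(x)=-\sum y\,\theta\Big(\frac{x-s}{2+y}\Big),\qquad\Psi(x,h)=\sum\theta(x-s)\sum_n\xi_n\,\theta\big(2(\ln(1/h)-n-U)\big).$$
In each expression, the terms have disjoint supports. The hypotheses of Lemma 2.2 thus hold with deterministic constants. Moreover $L\le0$, $0\le\Psi\le1$, and $L=-y$ on $[s-1,s+1]$ for each kept point.

Given $\Pi$, let the coordinates of $X$ be independent copies of the process in Lemma 2.2. Kolmogorov's criterion provides continuous paths. The construction commutes with time shifts, so $X$ is stationary. By (2.2), $\delta^{-\gamma}(X_\delta-X_0)$ has the law of $V_\delta\mathbf N$, where $\mathbf N$ is an independent standard Gaussian vector and
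$$V_\delta=e^{L(0)+\varepsilon\Psi(0,\delta)}\le e.$$
This gives the exponential moment. Also,
$$EV_\delta^{-q}\le1+\int_0^\infty(4+2y)e^{qy}\nu(y)\,dy<\infty.$$
This proves (V$_q$), with $N=\|\mathbf N\|$. It also proves the last assertion of the theorem, because the density of $V_\delta\mathbf N$ is at most $(2\pi)^{-d/2}EV_\delta^{-d}$.

#### 5.3.2 Evaluation of the moments

Put $\tilde g_k(v)=\int(e^{k\varepsilon\theta(s)\theta(2v)}-1)\,ds$. Disjointness of the supports gives
$$V_\delta^k=e^{kL(0)}+\sum e^{-ky}\sum_n\xi_n\Big(e^{k\varepsilon\theta(s)\theta(2(\ln(1/\delta)-n-U))}-1\Big).$$
Apply the Mecke formula (Last and Penrose, 2018, Theorem 4.1). Summing over $n$ and integrating over $U$ amounts to integrating over $\tau=n+U\in\mathbb R$. Hence
$$EV_\delta^k=Ee^{kL(0)}+\int_0^\infty\nu(y)\kappa(y)e^{-ky}\int_{\mathbb R}\big(\tfrac12+w_\tau(y)\big)\,\tilde g_k(\ln(1/\delta)-\tau)\,d\tau\,dy.$$
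The terms not involving $w$ are positive and independent of $\delta$. For the remaining term,
$$\int_0^\infty\nu(y)\kappa(y)e^{-ky}w_\tau(y)\,dy=\frac{\kappa_0}2\,r_\tau(k+q).$$
Since $r_\tau(k+q)\to0$, we obtain (H$_\gamma$) and (2.3), with $g_k=\frac{\kappa_0}2E\|\mathbf N\|^k\,\tilde g_k$.

#### 5.3.3 Evaluation of the mixing coefficient

Let $t\ge1$, $\mathcal A\in\sigma(X_s,s\le0)$ and $\mathcal B\in\sigma(X_s,s\ge t)$. By Lemma 2.2, these events are independent given $\Pi$. Their conditional probabilities depend only on $(L(x),\Psi(x,\cdot))$ for $x\le0$ and for $x\ge t$, respectively.

Let $\Omega_t$ be the event that no attached interval longer than $t/4$ meets $[0,t]$. On $\Omega_t$, the intervals meeting $]-\infty,0]$, and all intervals meeting those, lie in $]-\infty,t/2]$. The symmetric statement holds on the right. On $\Omega_t$, the two conditional probabilities therefore coincide with functions of two disjoint, hence independent, parts of $\Pi$. Consequently,
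$$|P(\mathcal A\cap\mathcal B)-P(\mathcal A)P(\mathcal B)|\le3P(\Omega_t^c)\le3\int_{4+2y>t/4}(t+4+2y)\nu(y)\,dy,$$
which proves (2.4). ∎

### 5.4 Proof of Theorem 3.1

The argument is that of Hartogs for the radius of convergence of a series with holomorphic coefficients. We use the Brelot–Cartan theorem (Ransford, 1995, Theorem 3.4.2). It states that if the supremum of a family of subharmonic functions is locally bounded above, then its upper semicontinuous regularization is subharmonic and equals the supremum outside a polar set. The constant $-\infty$ is allowed here.

Condition (H$_\gamma$) implies $0<EN^k<\infty$. Thus $EV_\delta^k$ is bounded and convergent for each $k>0$. By (V$_q$), the functions $z\mapsto EV_\delta^z$ are holomorphic and locally uniformly bounded on $\{\operatorname{Re}z>-q\}$. By Vitali's theorem, they converge there to a holomorphic function. Let $\rho_\delta(z)$ be the difference between $EV_\delta^z$ and its limit, so that $R_\delta(k)=\rho_\delta(k)EN^k$.

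For large $n$, set
$$s_n(z)=\sup_{\delta\le1/n}\frac{\ln|\rho_\delta(z)|}{\ln(1/\delta)}.$$
Locally, $s_n\le C/\ln n$. The regularizations $s_n^*$ are subharmonic and decrease with $n$. Therefore $\bar u=-\lim s_n^*$ is nonnegative, and is either superharmonic or identically infinite.

Now $\beta(k)=-\lim s_n(k)$ for $k>0$. Hence $\beta\ge\bar u$ on $]0,\infty[$, with equality outside a countable union of polar sets, which is polar.

If $q<\infty$, Lemma 2.1 shows that $u(k)=\bar u(k-q)$ is half-concave. If $\beta$ is continuous, the last assertion of that lemma turns equality almost everywhere into equality everywhere. If $q=\infty$, then $\bar u$ is defined on $\mathbb C$, and Liouville's theorem for superharmonic functions shows that it is constant. ∎

### 5.5 Proof of Theorem 3.2

#### 5.5.1 The class $\mathcal C$

Let $\mathcal C$ consist of the functions $-m^{-1}\ln F(k)$ such that:

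- $m$ is a positive integer;
- $F$ is holomorphic on $\{\operatorname{Re}z>-2\eta\}$ for some $\eta\in\,]0,1/2]$, with $\sup|F|<1$ there;
- $F>0$ on $]0,\infty[$.

These functions are half-concave, since $-\ln|F|$ is nonnegative and superharmonic. The class is stable under sums and positive rational multiples. Its closure $\overline{\mathcal C}$ for locally uniform convergence is thus a convex cone.

Suppose that $B$ is holomorphic on $\mathbb H$, with $|B|\le1$, and positive on $]0,\infty[$. Taking $F(z)=e^{-\eta}B(z+2\eta)$ and letting $\eta\to0$ shows that $-\ln B\in\overline{\mathcal C}$. This applies to $e^{-z}$, to $e^{-1/z}$, and to the Blaschke products
$$B_{s,\phi}(z)=\frac{z^2-2sz\cos\phi+s^2}{z^2+2sz\cos\phi+s^2},\qquad s>0,\ 0<\phi<\pi/2.$$
For $u$ as in (2.1), approximation by Riemann sums then shows that
$$ck+\frac{c'}k-\frac12\int_{[1/j,j]}\ln B_{s,1/j}(k)\,\mu(ds)$$
belongs to $\overline{\mathcal C}$. By monotone convergence, these functions increase to $u(k)$ for every $k$ as $j\to\infty$. Approximating the $j$-th one within $1/j$ on $[1/j,j]$, we obtain
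$$u_j=-m_j^{-1}\ln F_j\in\mathcal C,\qquad u_j(k)\to u(k)\ \text{ for all }k>0. \tag{5.3}$$
If $u$ is finite and continuous, the convergence is locally uniform by Dini's theorem.

We also need an inversion bound. Let $H$ be holomorphic on $\{\operatorname{Re}z>-2\eta\}$, real on the real axis, with $|H|\le1$. By Laplace inversion, $H(z)/(z+2)^2$ is the transform of the real function
$$y\mapsto\frac1{2\pi i}\int_{\operatorname{Re}z=-\eta}\frac{e^{zy}H(z)}{(z+2)^2}\,dz,\qquad y>0.$$
Its modulus is at most $e^{-\eta y}\le e^{1/(4\eta)}e^{-\sqrt y}$. Hence
$$e^{-1/(4\eta)}\frac{H(z)}{(z+2)^2}\ \text{ is the Laplace transform of a real }f\text{ with }|f(y)|\le e^{-\sqrt y}. \tag{5.4}$$

#### 5.5.2 Proof of part (a)

Let $\eta_j$ correspond to $F_j$ in (5.3). Choose an increasing sequence $\tau_j\ge j(m_j+\eta_j^{-1}+\ln j)$. Set $r_\tau=0$ for $\tau<\tau_1$, and
$$r_\tau(z)=\frac{e^{-1/(4\eta_j)}}{j\,(z+2)^2}\,F_j(z)^{\lfloor\tau/m_j\rfloor},\qquad\tau_j\le\tau<\tau_{j+1}.$$
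On this interval, $0<r_\tau(k)\le1/j$. By (5.4), the family is admissible. Moreover,
$$-\frac1\tau\ln r_\tau(k)=\frac{m_j\lfloor\tau/m_j\rfloor}\tau\,u_j(k)+o(1)\longrightarrow u(k).$$
Apply Theorem 2.1. For small $\delta$ the integrand in (2.3) is nonnegative, so there is no cancellation, and $\ln R_\delta(k)/\ln\delta\to u(k+q)$.

#### 5.5.3 Proof of part (b)

Let $u=-m^{-1}\ln F\in\mathcal C$. Since $F$ may have complex zeros, we approximate its fractional powers by polynomials. Write $\tau/m=n+x$, with $n$ an integer and $0\le x<1$. Put $J=\lfloor\sqrt n\rfloor$ and
$$H_\tau=F^n\sum_{i=0}^J\binom xi(F-1)^i.$$
As $|\binom xi|\le1$, we have $|H_\tau|\le2^{J+1}(\sup|F|)^n\le1$ for large $\tau$. For $k>0$, the sum differs from $F(k)^x$ by at most $(1-F(k))^{J+1}/F(k)$. Thus $H_\tau(k)\sim e^{-\tau u(k)}$.

Define $r_\tau$ from $H_\tau$ by (5.4) for large $\tau$, and set $r_\tau=0$ otherwise. This family is admissible. By (2.3), $R_\delta(k)\sim b_k\delta^{u(k+q)}$, where
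$$b_k=\frac{e^{-1/(4\eta)}}{(k+q+2)^2}\int g_k(v)\,e^{vu(k+q)}\,dv>0.\qquad∎$$

For the last remark of Section 3.2, use (5.4) with $\eta=1/2$ and
$$H_\tau(z)=e^{-\tau}\Big(\frac{z-k_0-q}{z+k_0+q+2}\Big)^2,\qquad\tau\ge0.$$
Then $\beta(k_0)=\infty$, and $\beta(k)=1$ for $k\ne k_0$.

### 5.6 Proof of Corollary 3.1

(i) Take $q=1$ and $b>\max\beta_i$. Let $P_i$ be real polynomials in $1/(z+2)$ with $P_i(k_j+1)=\mathbf 1_{i=j}$. They are bounded on $\{\operatorname{Re}z>-1\}$. The function
$$F=e^{-mb}+\sum_i\big(e^{-m\beta_i}-e^{-mb}\big)P_i^2$$
is positive on $]0,\infty[$, and $\sup|F|<1$ for large $m$. So $u=-m^{-1}\ln F$ belongs to $\mathcal C$, and $u(k_i+1)=\beta_i$. Apply Theorem 3.2(b).

(ii) Take $u$ from Theorem 3.1 with $q=0$. If $u\equiv0$, the first alternative holds. Otherwise, the second follows from (2.1) and
$$G(k,s)\ge2\min(k/s,s/k)\ge2\min(k,1/k)\min(s,1/s).$$

(iii) This is the argument of the two-constants theorem. With the same $u$, we may assume $u\not\equiv\infty$. We have $u\ge b$ almost everywhere on $I$, hence throughout its interior by Lemma 2.1.

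Let $\bar u$ be a nonnegative superharmonic extension of $u$. Then $\bar u-b\omega_I$ is superharmonic and bounded below on $\mathbb H\setminus I$. Its lower limit is nonnegative at all but finitely many boundary points. The extended minimum principle (Ransford, 1995, Theorem 3.6.9) gives $\bar u\ge b\omega_I$ on $\mathbb H\setminus I$, so $\beta\ge b\omega_I$.

Finally, $\omega_I$ is continuous on $\mathbb H$, harmonic off $I$ and maximal on $I$. It is therefore superharmonic, and Theorem 3.2(a) realizes $b\omega_I$ as a profile. ∎

### 5.7 Proof of Theorem 3.3

Fix $k>1$. Put $\Phi(v)=\|v\|^{k/2-1}v$ and
$$\Delta_k(v,w)=\|v\|^k-\|w\|^k-k\|w\|^{k-2}\,w\cdot(v-w).$$
We use the following comparisons, familiar from the theory of the $p$-Laplacian:
$$\Delta_k(v,w)\asymp\|v-w\|^2(\|v\|+\|w\|)^{k-2}\asymp\|\Phi(v)-\Phi(w)\|^2. \tag{5.5}$$
By homogeneity, it suffices to check them on $\|v\|+\|w\|=1$. There, all three expressions are continuous and positive off the diagonal. Near the diagonal they are of order $\|v-w\|^2$, because, away from $0$, the Hessian of $\|\cdot\|^k$ is positive definite and the differential of $\Phi$ is invertible.

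#### 5.7.1 Proof of part (a)

By (H$_1$), the map $t\mapsto X_t-X_0$ is Lipschitz into each $L^p$, $1<p<\infty$. It is thus differentiable almost everywhere and is the integral of its derivative. By stationarity, the difference quotients converge at every $t$, uniformly in $t$. The derivative $D_t$ is therefore stationary and continuous in each $L^p$.

Let $\bar D=\delta^{-1}\int_0^\delta D_s\,ds$, and let $U$ be an independent uniform variable on $[0,1]$. Then $Z_\delta=\|\bar D\|$ and $m_k=E\|D_0\|^k$. The linear term of $\Delta_k$ averages to zero, so
$$-R_\delta(k)=E\Delta_k(D_{\delta U},\bar D)\asymp E[Q_\delta^kW_\delta]. \tag{5.6}$$
Here $Q_\delta=\|D_{\delta U}\|+\|\bar D\|$ and $W_\delta=\|D_{\delta U}-\bar D\|^2/Q_\delta^2\in[0,1]$, with $0/0=0$.

The last expectation in (5.6) makes sense for all $k>0$. It is log-convex in $k$ and bounded in $\delta$. Hence
$$u(k)=\liminf_{\delta\to0}\frac{\ln E[Q_\delta^kW_\delta]}{\ln\delta}$$
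is nonnegative and concave on $]0,\infty[$, and so nondecreasing. By (5.6), it equals $\beta(k)$ for $k>1$.

Now let $k>1$, and let $\varrho$ be the trace of the spectral measure of $\Phi(D_t)$. By (5.5) and the triangle inequality,
$$-R_\delta(k)\ge\frac c{\delta^2}\int_0^\delta\!\!\int_0^\delta E\|\Phi(D_s)-\Phi(D_t)\|^2ds\,dt=2c\int\Big(1-\frac{\sin^2(\lambda\delta/2)}{(\lambda\delta/2)^2}\Big)\varrho(d\lambda).$$
If $\varrho$ were concentrated at $0$, we would have $D_t=D_0$ and $X_t-X_0=tD_0$. The increments of a stationary process form a tight family, so $D_0=0$, contrary to $m_k>0$. Fatou's lemma therefore gives $-R_\delta(k)\ge c\delta^2$ for small $\delta$. Thus $u\le2$ on $]1,\infty[$, and on $]0,\infty[$ by monotonicity.

#### 5.7.2 Proof of part (b)

We may take $d=1$, and then multiply the process by a unit vector. Using supporting lines at rational points, write $u(k)=\inf_{j\ge1}(a_jk+c_j)$ with $a_j,c_j\ge0$.

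From a unit rate Poisson process on $\mathbb R$, keep the points having no other point within distance $8$. For each kept point $s$, set
$$X_t=\frac x\lambda\big(1-\cos\lambda(t-s)\big),\qquad s\le t\le s+2\pi,$$
and set $X_t=0$ elsewhere. The marks are independent, with $(x,\lambda)=(2^{-na_j},2^n)$, where $(j,n)$ is drawn with probability proportional to $2^{-j}n^{-2}2^{-nc_j}$ for $j,n\ge1$. This process is stationary, finite range dependent and $1$-Lipschitz, with $C^1$ paths. It satisfies (H$_1$).

Let $v(t)=\sin(\lambda t)\mathbf 1_{[0,2\pi]}(t)$, and let $\bar v(t)$ be its mean over $[t,t+\delta]$. For $\delta\le1$, a window of length $\delta$ meets at most one block. Hence $-R_\delta(k)=cE[x^k\Gamma(\lambda,\delta)]$, where
$$\Gamma(\lambda,\delta)=\int\big(|v|^k-|\bar v|^k\big)dt=\int\frac1\delta\int_t^{t+\delta}\Delta_k(v(s),\bar v(t))\,ds\,dt.$$
Restricting the last integral to $t\in[0,\pi]$ gives
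$$\Gamma(\lambda,\delta)\ge\Big(1-\Big|\frac{\sin(\lambda\delta/2)}{\lambda\delta/2}\Big|^k\Big)\int_0^\pi\sin^kt\,dt\ge c\min(1,\lambda\delta)^2.$$
In the other direction, $\Gamma\le2\pi$. Moreover, $\bar v(t)$ is a value taken by $v$ on $[t,t+\delta]$. So (5.5) and the Cauchy–Schwarz inequality give
$$\Gamma(\lambda,\delta)\le C\delta^2\int|(\Phi\circ v)'|^2dt\le C\delta^2\lambda^2,$$
because $|\sin|^{k-2}$ is locally integrable for $k>1$. We conclude that
$$-R_\delta(k)\asymp\sum_{j,n\ge1}2^{-j}n^{-2}\,2^{-n(a_jk+c_j)}\min(1,2^n\delta)^2.$$

Since $0\le u(k)\le2$, we have $\min(1,2^n\delta)^2\le(2^n\delta)^{u(k)}$. The sum is therefore at most $C\delta^{u(k)}$. For each fixed $j$, the term $n=\lceil\log_2(1/\delta)\rceil$ is at least a positive constant times $\delta^{a_jk+c_j}/\ln^2(1/\delta)$. Taking the infimum over $j$ gives $\ln|R_\delta(k)|/\ln\delta\to u(k)$. ∎
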